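# Generalized Quasi-Variational Inequalities under Baire–Darboux Conditions

Claude

*Autonomous unpublished manuscript*

We prove existence theorems for generalized quasi-variational inequalities on compact convex subsets of locally convex spaces, with closed convex constraint sets. Lunsford's theorem requires a certain mapping $L$ built from the operator to have a closed graph, and the constraint mapping $G$ to be continuous. We show that these requirements need hold only on the boundaries of suitable small neighborhoods, provided $L$ has closed values and the requirements hold, relative to each nonempty closed set, at one of its points. On a metrizable set it suffices that $L$ and $G$ be closed valued, of the first Baire class, and satisfy the requirements at each point of each nondegenerate connected set along a single sequence in that set. In this statement the first class cannot be replaced by the second, nor connected sets by continua. We give applications to fixed points and to problems with discontinuous coefficients.

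## I. INTRODUCTION

Let $X$ be a real Hausdorff locally convex space with dual $X^*$, and let $K\subset X$ be nonempty, compact, and convex. Given mappings $F:K\to2^{X^*}$ and $G:K\to2^K$ with nonempty values, the generalized quasi-variational inequality $GQVI(K,F,G)$ reads:

> Find $x_0\in G(x_0)$ and $y_0\in F(x_0)$ with $\langle y_0,x_0-u\rangle\le0$ for every $u\in G(x_0)$.

Put
$$L(x)=\Big\{w\in K:\inf_{y\in F(x)}\langle y,x-w\rangle\le0\Big\},\tag{1.1}$$
and call $x_0$ a *weak solution* if $x_0\in G(x_0)\subset L(x_0)$. Lunsford [14, Theorem 3.1] obtained a weak solution when $X$ is a separable Banach space, $L$ has a closed graph, and $G$ is lower semicontinuous with closed graph and convex values.

Several results go further. The equilibrium theorem of Shafer and Sonnenschein [16] allows $L$ to be replaced by a suitable smaller mapping with closed graph. Results in locally convex spaces appear in [4, 10]. In metrizable spaces, Castellani and Giuli [2, 3] replace closedness of the graph of $G$ by closedness of its fixed point set. Cubiotti [5] uses another closedness condition in finite dimensions, and He and Yannelis [9] use a continuous inclusion property. In each case, a condition which prevents a point from being a solution must persist on a whole neighborhood of that point.

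Our main result, Theorem 3.1, asks for persistence only on the boundaries of certain small neighborhoods, together with a point of continuity condition. The weakening applies to the operator and the constraint at once. For metrizable $K$ and data of the first Baire class, Theorem 3.3 turns this into a sequential test: Lunsford's limit relations need hold along just *one* sequence approaching a given point within a given connected set. We assume throughout that $G$ has closed values, so the nonclosed values admitted in [2, 3] are not covered. Our conditions are sufficient; we do not claim they are necessary.

The conditions are modeled on the single valued theory. The sequential test imitates Young's criterion for the Darboux property in the first Baire class [21]. Continuity on small boundaries, or peripheral continuity, was used by Hamilton [8] and Stallings [18] to answer a fixed point question of Nash [15]; see also Whyburn [20] and Girolo's Schauder-type theorem [7]. Hamilton's theorem, for cells of dimension at least two, needs no Baire class hypothesis. Its analogue for semicontinuous set valued maps is false (Example 4.4), so we use a different covering argument.

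Section III contains the existence theorems, Section IV compares the hypotheses, and Section V gives applications.

## II. PRELIMINARIES

Closures, boundaries, and neighborhoods are taken relative to the compact space under discussion. Set valued maps have nonempty values unless we say otherwise, and $\operatorname{Fix}G=\{x:x\in G(x)\}$. A *continuum* is a nonempty compact connected set. A set is *nondegenerate* if it has more than one point.

For nonempty compact sets in a metric space, let $e(A,B)=\sup_{a\in A}d(a,B)$. The Hausdorff metric is $\max\{e(A,B),e(B,A)\}$. A map is of the *first Baire class* if preimages of open sets are $F_\sigma$. For compact valued maps this refers to the Hausdorff metric. We use the following known facts.

**Lemma 2.1.** *Let $Y$ be a compact metric space.*

(a) *A map from $Y$ into a separable metric space is of the first Baire class if and only if its restriction to each nonempty closed set has a point of continuity* [11, Theorem 24.15].

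(b) *An upper or lower semicontinuous closed valued map from $Y$ into a compact metric space is of the first Baire class* [13, §43].

**Lemma 2.2** (Kneser [12]). *Let $A$ and $B$ be nonempty convex sets, with $B$ compact in a Hausdorff topological vector space. If $\varphi:A\times B\to\mathbb R$ is affine in each variable and continuous in the second, then $\min_B\sup_A\varphi=\sup_A\min_B\varphi$.*

Now let $Y$ be compact Hausdorff. Call $N\subset Y$ *peripherally open* if, for each $x\in N$ and each neighborhood $W$ of $x$, there is an open $U$ with $x\in U\subset W$ and $\partial U\subset N$. These are the complements of Whyburn's quasi-closed sets [20]. Open sets are peripherally open, and so is the intersection of a peripherally open set with an open set.

A *labeling system* on $Y$ consists of a set $\Lambda$ of labels and, for each finite $T\subset\Lambda$, a peripherally open set $N_T$ and an open set $\Omega_T\supset N_T$. We require that $N_\emptyset=Y$ and that both sets decrease as $T$ increases. A label $\lambda$ is *free* at $x$ if, for every finite $T$, $x\in N_T$ implies $x\in N_{T\cup\{\lambda\}}$.

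For a finite family $\mathcal U$ of labeled open sets $(U,\lambda)$, put
$$T_{\mathcal U}(z)=\{\lambda:(U,\lambda)\in\mathcal U,\ z\in\overline U\},\qquad R_{\mathcal U}=Y\setminus\bigcup_{(U,\lambda)\in\mathcal U}U.$$
The family is *admissible* if
$$z\in\Omega_{T_{\mathcal U}(z)}\ \text{ for all }z\in Y,\qquad z\in N_{T_{\mathcal U}(z)}\ \text{ for all }z\in R_{\mathcal U}.$$
The empty family is admissible. For $\Lambda'\subset\Lambda$, a compact set $E$ is *$\Lambda'$-coverable* if every admissible family can be enlarged, using only labels in $\Lambda'$, to an admissible family whose open sets cover $E$. We say *coverable* when $\Lambda'=\Lambda$.

The next lemma is our main tool. Attaching one label at a time recalls selection arguments on $C$-spaces [19]. Here the condition $N_T$ is maintained only at points not yet covered, so information on boundaries suffices.

**Lemma 2.3.** (a) *Let $\mathcal U$ be admissible and $E\subset R_{\mathcal U}$ compact. If $x\in N_{T_{\mathcal U}(x)\cup\{\lambda\}}$ for all $x\in E$, then $\mathcal U\cup\{(U,\lambda)\}$ is admissible for some open $U\supset E$. In particular, a compact set on which $\lambda$ is free is $\{\lambda\}$-coverable.*

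(b) *Let $E$ be compact. If each nonempty closed $D\subset E$ has a nonempty relatively open subset whose compact subsets are $\Lambda'$-coverable, then $E$ is $\Lambda'$-coverable.*

*Proof.* (a) For $x\in E$ let $T_x=T_{\mathcal U}(x)\cup\{\lambda\}$. Since $\mathcal U$ is finite, $T_{\mathcal U}(z)\subset T_{\mathcal U}(x)$ for all $z$ near $x$. Choose an open $U_x\ni x$ such that this inclusion holds on $\overline{U_x}$, and
$$\overline{U_x}\subset\Omega_{T_x},\qquad\partial U_x\subset N_{T_x}.$$
Let $U$ be a finite union of such sets covering $E$. Nothing changes outside $\overline U$. A point $z\in\overline U$ lies in one of the selected $\overline{U_x}$, and its new label set $T$ is contained in $T_x$. Hence $z\in\Omega_T$. If $z$ remains uncovered, then $z\in\partial U_x\subset N_{T_x}\subset N_T$.

(b) Set $D_0=E$. Obtain $D_{\alpha+1}$ from a nonempty $D_\alpha$ by removing a relatively open set $O_\alpha$ as in the hypothesis, and take intersections at limit ordinals. Eventually $D_\alpha=\emptyset$.

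For an admissible $\mathcal U$, let $\beta(\mathcal U)$ be the least $\beta$ with $D_\beta\cap R_{\mathcal U}=\emptyset$. Among the admissible enlargements of a given family by labels in $\Lambda'$, choose $\mathcal U$ with $\beta(\mathcal U)$ least. By compactness this ordinal is zero or a successor. If it equals $\alpha+1$, then $D_\alpha\cap R_{\mathcal U}$ is a compact subset of $O_\alpha$, and covering it lowers $\beta$. Thus $\beta(\mathcal U)=0$. ∎

A closed cover $C_1,\dots,C_r$ of $Y$ with labels $\lambda_1,\dots,\lambda_r$ is *compatible* if $z\in\Omega_{\{\lambda_j:z\in C_j\}}$ for every $z$. If $Y$ is coverable, taking closures gives such a cover.

**Lemma 2.4.** *Given a compatible closed cover, there is a continuous partition of unity $t_1,\dots,t_r$ whose supports, with the same labels, form a compatible cover.*

*Proof.* Compatibility means that $\bigcap_{j\in J}C_j\subset\Omega_{\{\lambda_j:j\in J\}}$ for each $J\subset\{1,\dots,r\}$. Thus $C_i$ misses the closed set
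$$\bigcup_{J\ni i}\Big[\Big(\bigcap_{j\in J\setminus\{i\}}C_j\Big)\setminus\Omega_{\{\lambda_j:j\in J\}}\Big].$$
Replacing $C_i$ by a closed neighborhood missing this set preserves compatibility. Do so for $i=1,\dots,r$ in turn, and take a partition of unity subordinate to the interiors. ∎

The last lemma uses the classical device of shrinking continua to points.

**Lemma 2.5.** *Let $Y$ be compact metric. Suppose $M\subset Y$ contains every nondegenerate Hausdorff limit of continua lying in $M$, and let $M_0\subset M$ be $F_\sigma$ in $Y$. Then every $x\notin M$ has arbitrarily small open neighborhoods whose boundaries miss $M_0$.*

*Proof.* Write $u\sim v$ if $u=v$ or some continuum in $M$ contains both points. This equivalence relation is closed. Indeed, if $u_n\sim v_n$, $u_n\to u$, and $v_n\to v\ne u$, a subsequence of the connecting continua converges to a continuum through $u$ and $v$, which lies in $M$.

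Hence the quotient $Y'$ is compact metrizable, and the quotient map $q$ is closed with connected fibers. The preimage of a continuum in $q(M)$ is therefore a continuum in $M$, so $q(M)$ contains no nondegenerate continuum. Its compact subsets thus have dimension at most zero. By the countable sum theorem, so does $q(M_0)$ [6, 1.3.1 and 1.4.5].

Let $W\ni x$ be open. The class of $x$ is $\{x\}$, so $q(x)\notin q(Y\setminus W)$. In a separable metric space, disjoint closed sets can be separated by a closed set missing a given zero-dimensional set [6, 1.2.11]. Thus there is an open $U'\ni q(x)$, disjoint from $q(Y\setminus W)$, whose boundary misses $q(M_0)$. Take $U=q^{-1}(U')$. ∎

## III. MAIN RESULTS

Throughout, $X$ and $K$ are as in Section I.

**Theorem 3.1.** *Let $F:K\to2^{X^*}$ be such that the mapping $L$ of (1.1) has closed values, and let $G:K\to2^K$ have closed convex values. Suppose the following hold:*

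(i) *Each nonempty closed $D\subset K$ contains a point at which $L|_D$ is upper semicontinuous and $G|_D$ is upper and lower semicontinuous.*

(ii) *For all open $O,O_1,\dots,O_r\subset K$, the set*
$$Z=\{z\in K:L(z)\subset O,\ G(z)\cap O_i\ne\emptyset\text{ for }i=1,\dots,r\}$$
*and the set $Z\setminus\operatorname{Fix}G$ are peripherally open.*

*Then there is an $x_0\in G(x_0)$ with $\inf_{y\in F(x_0)}\langle y,x_0-u\rangle\le0$ for every $u\in G(x_0)$. When $F(x_0)$ is convex and weak\* compact, a single $y_0\in F(x_0)$ satisfies $\langle y_0,x_0-u\rangle\le0$ for every $u\in G(x_0)$.*

*Proof.* For any $y\in F(x)$, the set $K\setminus L(x)$ lies in $\{w:\langle y,x-w\rangle>0\}$. In particular,
$$x\notin\operatorname{co}(K\setminus L(x))\qquad\text{for all }x\in\overline{\operatorname{Fix}G}.\tag{3.1}$$
Suppose there is no weak solution. We construct a labeling system, show that $K$ is coverable, and contradict Brouwer's theorem. Treating points outside $\operatorname{Fix}G$ by separating functionals and a partition of unity is a standard idea; see [17].

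*Step 1. The labeling system.* Let $\mathcal V$ be the family of nonempty convex open subsets of $K$, and let $\Lambda=\mathcal V\cup(X^*\times\mathcal V)$. Write a finite $T\subset\Lambda$ as $I\cup J$, where $I\subset\mathcal V$ and $J$ consists of pairs. Let $J_V$ be the set of pairs in $J$ with second entry $V$, and put
$$H_J(z)=\{w\in K:\langle p,w-z\rangle>0\text{ for all }(p,V)\in J\}.$$
Let $\Omega_T$ consist of those $z$ for which
$$z\notin\operatorname{co}\bigcup_{V\in I}\overline V,\qquad V\cap H_J(z)\ne\emptyset\quad\text{for all }V\in I\cup\{K\}.$$
The convex hull is compact, so $\Omega_T$ is open. Let $N_T$ consist of those $z\in\Omega_T$ for which

(a) $\overline V\cap L(z)=\emptyset$ for all $V\in I$;

(b) $G(z)\cap V\cap H_J(z)\ne\emptyset$ for all $V\in I\cup\{K\}$;

(c) $G(z)\cap V\cap H_{J_V}(z)\ne\emptyset$ whenever $J_V\ne\emptyset$;

(d) $z\notin G(z)$ if $J\ne\emptyset$.

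Both sets decrease as $T$ increases, and $N_\emptyset=K$.

Let $x\in N_T$, and choose a point in each of the finitely many intersections in (b) and (c). Since $\langle p,w-z\rangle$ is continuous in $(w,z)$, these points have open neighborhoods $O_i$ which lie in the corresponding sets $V\cap H_J(z)$ or $V\cap H_{J_V}(z)$ for all $z$ in an open $W\ni x$. Form $Z$ from these $O_i$ and $O=K\setminus\bigcup_{V\in I}\overline V$. The set $W\cap\Omega_T\cap Z$, with $\operatorname{Fix}G$ removed if $J\ne\emptyset$, contains $x$ and lies in $N_T$. By (ii), $N_T$ is peripherally open.

*Step 2. Let $V\in\mathcal V$. If $E$ is compact, misses $\operatorname{Fix}G$, and $G(z)\cap V\ne\emptyset$ on $E$, then $E$ is $(X^*\times\{V\})$-coverable.*

Let $D\subset E$ be nonempty and closed, and take $x\in D$ as in (i). By the Hahn–Banach theorem there are $p\in X^*$ and $\gamma\in\mathbb R$ with $\langle p,x\rangle<\gamma<\langle p,w\rangle$ for all $w\in G(x)$. By upper semicontinuity, all $z$ in a relative neighborhood of $x$ in $D$ satisfy
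$$\langle p,w-z\rangle>0\qquad\text{for all }w\in G(z).\tag{3.2}$$
At such a $z$ the label $(p,V)$ is free. Indeed, the witnesses of (b) and (c) remain witnesses by (3.2), a new instance of (c) follows from $G(z)\cap V\ne\emptyset$, and (d) holds. Condition (a) and the first condition defining $\Omega_T$ are unchanged, and the second follows from (b). Lemma 2.3 gives the claim.

*Step 3. Let $V\in\mathcal V$. If $E\subset\overline{\operatorname{Fix}G}$ is compact, and $\overline V\cap L(z)=\emptyset$ and $G(z)\cap V\ne\emptyset$ on $E$, then $E$ is coverable.*

Let $\mathcal U$ be admissible. The set
$$E'=\{z\in E\cap R_{\mathcal U}:T_{\mathcal U}(z)\text{ contains a pair}\}$$
is compact, and it misses $\operatorname{Fix}G$ by (d). By Step 2, enlarge $\mathcal U$ to an admissible $\mathcal U'$ covering $E'$, using only pairs with second entry $V$.

Let $z\in E\cap R_{\mathcal U'}$ and $T=T_{\mathcal U'}(z)=I\cup J$. Then $z\in N_T$, and $J=J_V$ because $z\notin E'$. We check that $z\in N_{T\cup\{V\}}$. Condition (a) holds by assumption. The new instance of (b) is (c) if $J\ne\emptyset$, and is the assumption $G(z)\cap V\ne\emptyset$ otherwise. Conditions (c) and (d) are unchanged. Membership in $\Omega_{T\cup\{V\}}$ follows from (a), (b), and (3.1). Now Lemma 2.3(a) covers $E\cap R_{\mathcal U'}$.

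*Step 4. The set $K$ is coverable.*

We verify the hypothesis of Lemma 2.3(b) for a nonempty closed $D\subset K$. If $D\setminus\overline{\operatorname{Fix}G}$ is nonempty, its compact subsets are coverable by Step 2 with $V=K$. Otherwise take $x\in D$ as in (i).

If $x\notin G(x)$, then (3.2) gives a relative neighborhood of $x$ missing $\operatorname{Fix}G$, and Step 2 applies again. If $x\in G(x)$, there is a $w\in G(x)\setminus L(x)$, since $x$ is not a weak solution. As $L(x)$ is closed, some $V\in\mathcal V$ contains $w$ and satisfies $\overline V\cap L(x)=\emptyset$. By the choice of $x$, Step 3 applies to all compact subsets of a relative neighborhood of $x$ in $D$.

Thus $K$ is coverable, and so has a compatible closed cover.

*Step 5. The sets $\Omega_T$ admit no compatible closed cover.*

This step does not involve $F$ or $G$. Given such a cover, take $t_1,\dots,t_r$ from Lemma 2.4. Number the labels so that the first $m$ are sets $V_1,\dots,V_m$ and the rest are pairs with first entries $p_j$. Put $V_0=K$ and
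$$\tau=\sum_{i=1}^mt_i,\quad q(z)=\sum_{j>m}t_j(z)p_j,\quad Z_0=\{\tau\le\tfrac12\},\quad Z_i=Z_0\cap\operatorname{supp}t_i.$$

Let $0\le i\le m$ and $z\in Z_i$. Compatibility gives $w\in V_i$ with $\langle p_j,w-z\rangle>0$ whenever $j>m$ and $t_j(z)>0$. These weights have sum at least $\frac12$, so $\langle q(z),w-z\rangle>0$. This inequality persists near $z$.

Cover $Z_i$ by finitely many such neighborhoods, assign any point of $V_i$ to $K\setminus Z_i$, and combine the chosen points by a partition of unity. We obtain a continuous $g_i:K\to V_i$, with range in a polytope contained in $K$, such that $\langle q(z),g_i(z)-z\rangle>0$ on $Z_i$. Define
$$f(z)=\frac{\max\{\frac12-\tau(z),0\}\,g_0(z)+\sum_{i=1}^mt_i(z)g_i(z)}{\max\{\tau(z),\frac12\}}.$$
This is a convex combination, so $f$ maps $K$ continuously into a polytope contained in $K$. By Brouwer's theorem it has a fixed point $z$.

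If $\tau(z)\le\frac12$, then $\langle q(z),f(z)-z\rangle>0$, which is impossible. If $\tau(z)>\frac12$, then $z=f(z)\in\operatorname{co}\bigcup\{V_i:1\le i\le m,\ t_i(z)>0\}$, contrary to compatibility.

Steps 4 and 5 contradict each other, so a weak solution $x_0$ exists. The last assertion follows from Lemma 2.2 applied to $\langle y,x_0-u\rangle$ on $G(x_0)\times F(x_0)$. ∎

In obtaining the weak solution we used the form of $L$ only through (3.1). We have therefore also proved the following result, which applies to quasi-equilibrium problems.

**Theorem 3.2.** *Let $L$ assign a closed, possibly empty, subset of $K$ to each $x\in K$, and let $G:K\to2^K$ have closed convex values. If (3.1) and conditions (i) and (ii) of Theorem 3.1 hold, then $x_0\in G(x_0)\subset L(x_0)$ for some $x_0\in K$.*

On a metrizable set, the boundary condition can be replaced by a condition on sequences.

**Theorem 3.3.** *Let $K$ be metrizable, let the mapping $L$ of (1.1) have closed values, and let $G:K\to2^K$ have closed convex values. Suppose the following hold:*

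(i′) *$L$ and $G$ are of the first Baire class.*

(ii′) *For each nondegenerate connected $E\subset K$ and each $x\in E$, there is a sequence $x_n\to x$ in $E\setminus\{x\}$ such that*
$$e(L(x_n),L(x))\to0,\qquad e(G(x),G(x_n))\to0,\qquad e(G(x_n),G(x))\to0.$$

*Then both conclusions of Theorem 3.1 hold. If $\operatorname{Fix}G$ is closed, the third limit may be omitted.*

*Proof.* The pair $(L,G)$ is of the first Baire class, so Lemma 2.1(a) gives (i). Put
$$\rho(x,z)=\max\{e(L(z),L(x)),\,e(G(x),G(z)),\,e(G(z),G(x))\},$$
omitting the last term if $\operatorname{Fix}G$ is closed. Then $\rho(x,z)\le\rho(x,u)+\rho(u,z)$. Fix $x$ and $\varepsilon>0$, and let
$$M=\{z:\rho(x,z)\ge\varepsilon\},\qquad M_0=\{z:\rho(x,z)>\varepsilon\}.$$
Then $x\notin M$, and $M_0$ is $F_\sigma$ by (i′).

Suppose continua $C_n\subset M$ converge to a nondegenerate $C$, and let $u\in C$. Choose $v\in C\setminus\{u\}$ and a convex neighborhood $B$ of $v$ with $u\notin\overline B$. For all $n$ beyond some $n_0$, $C_n$ meets $B$. Since also $d(u,C_n)\to0$, the set
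$$E=\{u\}\cup B\cup\bigcup_{n\ge n_0}C_n$$
is connected. By (ii′) there are $z_k\to u$ in $E\setminus\{u\}$ with $\rho(u,z_k)\to0$. Eventually $z_k\notin B$, so $z_k\in M$ and $\varepsilon\le\rho(x,u)+\rho(u,z_k)$. Hence $u\in M$.

By Lemma 2.5, $x$ has arbitrarily small open neighborhoods on whose boundaries $\rho(x,\cdot)\le\varepsilon$. If $x$ lies in a set $Z$ as in (ii) and $\varepsilon$ is small, these boundaries lie in $Z$. If also $x\notin\operatorname{Fix}G$, they miss $\operatorname{Fix}G$ once $\varepsilon$ and the neighborhoods are small. This is clear when $\operatorname{Fix}G$ is closed, and otherwise follows from
$$d(z,G(z))\ge d(x,G(x))-d(x,z)-e(G(z),G(x)).$$
Thus (ii) holds. ∎

## IV. COMPARISON OF CONTINUITY CONDITIONS

Let $L$ be given by (1.1), and let $G$ have closed convex values. We consider the following conditions.

1. $L$ and $G$ have closed graphs, and $G$ is lower semicontinuous.
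2. $K$ is metrizable, $G$ is lower semicontinuous, $\operatorname{Fix}G$ is closed, and $L|_{\operatorname{Fix}G}$ has a closed graph.
3. $G$ is as in (1), and some mapping $P$ with open graph in $K\times K$ and possibly empty values satisfies $K\setminus L(x)\subset P(x)$ and $x\notin\operatorname{co}P(x)$ for all $x$.
4. The set $\{x:w\in L(x)\}$ is closed for each $w\in K$.
5. The set $\{x:\inf_{y\in F(x)}\langle y,v\rangle\le0\}$ is closed for each $v\in K-K$.
6. Near each fixed point of $G$ which is not a weak solution, $z\mapsto G(z)\setminus L(z)$ contains a mapping with closed graph and nonempty convex values.

Condition (1) is Lunsford's. Condition (2) is the closed valued form of the setting of [2, 3], and (3) comes from [16]. Condition (4) appears in [14, Theorem 3.2] for constant $G$, and (5) is Cubiotti's condition [5]. Condition (6) is the continuous inclusion property of [9], which we extend in Theorem 5.2.

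**Theorem 4.1.** *Condition (1) implies the hypotheses of Theorem 3.1. Under (2) or (3), the hypotheses of Theorem 3.2 hold for a mapping $L'\subset L$, so there is a weak solution.*

*Proof.* A mapping into $K$ with closed graph is upper semicontinuous and closed valued. So under (1), condition (i) holds at every point and the sets in (ii) are open. Under (3), the same argument applies to $L'(x)=K\setminus P(x)$.

Under (2), let $L'=L$ on $\operatorname{Fix}G$ and $L'=\emptyset$ elsewhere. Then $L'$ has a closed graph, the sets in (ii) are open, and (i) follows from Lemma 2.1. In both cases $L'$ satisfies (3.1). ∎

**Example 4.2.** *Theorem 3.1 can apply when all of (1)–(6) fail.* Let $K$ be the closed unit disc, and let $a_0,a_1,\dots$ be distinct interior points, dense in $K$. Put $\sigma(r)=\sin(1/r)$, $\sigma(0)=0$, and
$$\theta(x)=\pi\sum_{k\ge0}2^{-k}\sigma(|x-a_k|),\qquad F(x)=(\cos\theta(x),\sin\theta(x)).$$
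The function $\theta$ is continuous except at the $a_k$, hence of the first Baire class. As $z\to a_k$,
$$\theta(z)=\theta(a_k)+\pi2^{-k}\sigma(|z-a_k|)+o(1).$$
So $\theta$ tends uniformly to $\theta(a_k)$ on the circles $|z-a_k|=1/(n\pi)$. Also, $z\to x$ and $F(z)\to F(x)$ together imply $e(L(z),L(x))\to0$. Thus (i) and (ii) hold for every $G$ as in (1).

Take $G\equiv K$ and $a=a_k$. There are $z_n\to a$ with $F(z_n)\to b\ne F(a)$. For small $\varepsilon>0$, the point $w=a+\varepsilon(b-F(a))$ satisfies
$$\langle F(a),a-w\rangle>0>\langle b,a-w\rangle.$$
Hence (1), (2), (4), and (5) fail. For small $\delta>0$ and large $n$, the point $w_n=z_n+\delta(z_n-w)$ lies in $K\setminus L(z_n)$. A mapping $P$ as in (3) would have $w,w_n\in P(z_n)$ for large $n$, although $z_n\in[w,w_n]$. So (3) also fails. These failures occur at a dense set of points.

At $a=a_0$ we can take $b=-F(a)$. Any cluster point $u$ of points $u_n\in K\setminus L(z_n)$ then satisfies $\langle F(a),a-u\rangle\le0$, that is, $u\in L(a)$. This rules out (6).

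**Example 4.3.** *In (ii′), connected sets cannot be replaced by continua.* On the closed unit disc $K\subset\mathbb C=\mathbb R^2$, let $G\equiv K$ and
$$F(z)=\frac z{|z|}\quad\text{if }|z|\ge\tfrac12,\qquad F(z)=\exp\frac{i}{\frac12-|z|}\quad\text{if }|z|<\tfrac12.$$
Since $F$ never vanishes and points outward on the unit circle, there is no weak solution. The disc is a countable union of closed sets on which $F$ is continuous, so (i′) holds by Lemma 2.1(b).

Let $E$ be a nondegenerate continuum and $x\in E$. Only $|x|=\frac12$ needs attention. There are arbitrarily small nondegenerate subcontinua of $E$ through $x$. Each either contains a point $z\ne x$ with $|z|\ge\frac12$, or meets every circle $|z|=r$ with $r$ just below $\frac12$. In the second case it contains a point $z\ne x$ with $F(z)=F(x)$. Hence $F(x_n)\to F(x)$ for some $x_n\to x$ in $E\setminus\{x\}$.

**Example 4.4.** *Condition (i) cannot be dropped, and (i′) cannot be weakened to the second class.* Let $K$ be an equilateral triangle with sides $S_1,S_2,S_3$. Starting from $A_i=S_i$, we enlarge three plane sets $A_i$ in stages. They remain finite unions of segments and circles, with $A_1\cap A_2\cap A_3=\emptyset$. Stage $k$ uses open discs of radius less than $1/k$ and has two parts.

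First, for each pair $\{i,j\}$ in turn, cover $A_i\cap A_j$ by finitely many discs whose closures miss the third set. Add their boundary circles to both $A_i$ and $A_j$.

Second, allow a disc to have color $i$ if its closure misses some $A_l$ with $l\ne i$. Choose finitely many colored discs covering $K$, such that those of color $i$ cover $A_i$. Enlarge the radii slightly, one at a time, so that no point lies on three new circles and no point of $A_1\cup A_2\cup A_3$ lies on two. This is possible because each new circle need only differ from all earlier circles and avoid finitely many points. Add each circle to the set $A_i$ of its color. A point on exactly one new circle still misses some $A_l$, and a point on two belongs to at most two of the sets. So the triple intersection stays empty.

Let $T(x)$ be the set of $i$ for which $x$ eventually belongs to $A_i$. If there is no such $i$, let $T(x)=\{i\}$, where $i$ is the least color of a disc containing $x$ at infinitely many stages. Then:

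- $T(x)$ has one or two elements, and $x\in S_i$ implies $i\in T(x)$.
- Each $x$ lies in arbitrarily small discs such that $T(z)\supset T(x)$ for all $z\in K$ on the boundary circle.

Let $v_i$ be the inward unit normal to $S_i$. Put $G\equiv K$ and
$$F(x)=\{y:|y|\le2,\ \langle y,v_i\rangle\le-1\text{ for }i\in T(x)\}.$$
This compact convex set contains $2v_l$ for $l\notin T(x)$. On the circles above, $F(z)\subset F(x)$, so $e(L(z),L(x))\to0$ uniformly as they shrink. This gives (ii). It also gives (ii′), since a nondegenerate connected set through $x$ meets all sufficiently small such circles.

The level sets of $T$ are finite Boolean combinations of $F_\sigma$ sets. On each, $L$ agrees with an upper semicontinuous map defined on $K$. Thus $L$ is of the second class: preimages of open sets are $G_{\delta\sigma}$.

There is no weak solution. For interior $x$, let $v=v_i$ with $i\in T(x)$. For $x$ on a side, let $v=\sum\{v_i:x\in S_i\}$. For small $\varepsilon>0$, the point $u=x+\varepsilon v$ lies in $K$ and $\inf_{y\in F(x)}\langle y,x-u\rangle\ge\varepsilon$.

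## V. APPLICATIONS TO FIXED POINTS AND DISCONTINUOUS COEFFICIENTS

The Kakutani–Fan–Glicksberg theorem gives a fixed point for every $G:K\to2^K$ with closed graph and convex values. Our method extends it as follows.

**Theorem 5.1.** *Let $G:K\to2^K$ have closed convex values. Suppose that its restriction to each nonempty closed set has a point of upper semicontinuity, and that $\{z:G(z)\subset O\}$ is peripherally open for each open $O$. Then $G$ has a fixed point.*

*Proof.* Use only the labels $(p,K)$, keep the sets $\Omega_J$ of Step 1, and put $N_J=\{z:G(z)\subset H_J(z)\}$. If $x\in N_J$, compactness gives an open $O\supset G(x)$ with $O\subset H_J(z)$ for all $z$ near $x$. Hence $N_J$ is peripherally open.

If $G$ has no fixed point, (3.2) shows that each nonempty closed set has a nonempty relatively open subset on which one label is free. By Lemma 2.3, $K$ is coverable, contrary to Step 5. ∎

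The point of semicontinuity hypothesis cannot be omitted. In Example 4.4, with indices modulo 3, the map $x\mapsto\bigcap_{i\in T(x)}S_{i+1}$ satisfies the other hypotheses. At a fixed point, $i\in T(x)$ would imply $i+1\in T(x)$, which is impossible.

When the sets $N_\lambda$ below form an open cover, the next result is the fixed point theorem under the continuous inclusion property [9].

**Theorem 5.2.** *Let $\Psi:K\to2^K$ have convex values. For $\lambda\in\Lambda$, let $H_\lambda:K\to2^K$ have closed graph and convex values, with $H_\lambda(z)\subset\Psi(z)$ on a set $N_\lambda$. Suppose that finite intersections of the $N_\lambda$ are peripherally open, and that each nonempty closed set has a nonempty relatively open subset contained in some $N_\lambda$. Then $\Psi$ has a fixed point.*

*Proof.* Otherwise $N_T=\bigcap_{\lambda\in T}N_\lambda$ lies in the open set $\Omega_T=\{z:z\notin\operatorname{co}\bigcup_{\lambda\in T}H_\lambda(z)\}$. Each $\lambda$ is free on $N_\lambda$, so Lemmas 2.3 and 2.4 give a partition of unity with compatible supports. The map $z\mapsto\sum_jt_j(z)H_{\lambda_j}(z)$ then has closed graph, convex values, and no fixed point. This contradicts the Kakutani–Fan–Glicksberg theorem. ∎

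Lemma 2.3 can also be applied in a parameter space. This permits discontinuities along entire level sets of a continuous map.

**Theorem 5.3.** *Let $Y$ be compact Hausdorff, $M$ a topological space, and $h:K\to Y$ continuous. Let $c:Y\to M$, $\Phi:K\times M\to2^{X^*}$, and $\Gamma:K\times M\to2^K$ satisfy the following:*

(i) *The restriction of $c$ to each nonempty closed set has a point of continuity, and $c^{-1}(O)$ is peripherally open for each open $O\subset M$.*

(ii) *The map $\widetilde L(x,m)=\{w\in K:\inf_{y\in\Phi(x,m)}\langle y,x-w\rangle\le0\}$ has a closed graph.*

(iii) *$\Gamma$ is lower semicontinuous with closed graph and convex values.*

*Then both conclusions of Theorem 3.1 hold for $F(x)=\Phi(x,c(h(x)))$ and $G(x)=\Gamma(x,c(h(x)))$.*

*Proof.* Suppose there is no weak solution. For the labels $V$ and $(p,K)$ of Step 1, define the open sets
$$A_V=\{(z,m):\overline V\cap\widetilde L(z,m)=\emptyset,\ V\cap\Gamma(z,m)\ne\emptyset\},$$
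$$A_{(p,K)}=\{(z,m):\langle p,w-z\rangle>0\text{ for all }w\in\Gamma(z,m)\}.$$
They cover the points $(z,c(h(z)))$. If $(z,m)\in A_\lambda$ for all $\lambda\in T$, then $z\in\Omega_T$.

For $s\in Y$, compactness gives an open $O_s\ni c(s)$ and a finite family $\mathcal C_s$ of labeled closed sets $(C,\lambda)$, whose interiors cover $h^{-1}(s)$, with $C\times O_s\subset A_\lambda$. Since $h$ is closed, these sets cover $h^{-1}(W_s)$ for some open $W_s\ni s$.

Use the points of $Y$ as labels on $Y$. Put $N'_T=\bigcap_{s\in T}(W_s\cap c^{-1}(O_s))$. Put $\Omega'_T=\bigcap_{s\in T}W_s$ if $\bigcap_{s\in T}O_s\ne\emptyset$, and $\Omega'_T=\emptyset$ otherwise. By (i), this is a labeling system. If $c|_D$ is continuous at $s$, the label $s$ is free on a relative neighborhood of $s$ in $D$. So Lemma 2.3 gives a compatible closed cover $Y_1,\dots,Y_r$ with labels $s_1,\dots,s_r$.

Since $Y_j\subset W_{s_j}$, the sets $C\cap h^{-1}(Y_j)$, labeled $\lambda$ for $(C,\lambda)\in\mathcal C_{s_j}$, cover $K$. For each $z$, the sets $O_{s_j}$ with $h(z)\in Y_j$ have a common point $m$. Then $(z,m)\in A_\lambda$ for every label present at $z$. The cover is therefore compatible, contrary to Step 5. Lemma 2.2 completes the proof. ∎

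For example, let $h$ be any continuous real function on $K$, let $Y=h(K)$, and let $c$ be the derivative of any everywhere differentiable real function. Then $c$ is of the first Baire class. By the Darboux property, it takes values arbitrarily near $c(s)$ arbitrarily close to $s$ on each side, so (i) holds. Thus, under (ii) and (iii), both the operator and the constraint may depend on the discontinuous derivative evaluated at $h(x)$. For such scalar coefficients, this is closely related to Brown's theorem that Darboux functions of the first Baire class are almost continuous [1].

## REFERENCES

1. J. B. Brown, Almost continuous Darboux functions and Reed's pointwise convergence criteria, *Fund. Math.* **86** (1974), 1–7.
2. M. Castellani and M. Giuli, An existence result for quasiequilibrium problems in separable Banach spaces, *J. Math. Anal. Appl.* **425** (2015), 85–95.
3. M. Castellani and M. Giuli, Existence of quasiequilibria in metric vector spaces, *J. Math. Anal. Appl.* **484** (2020), 123751.
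4. J. Cotrina and J. Zúñiga, A note on quasi-equilibrium problems, arXiv:1709.06215.
5. P. Cubiotti, Finite-dimensional quasi-variational inequalities associated with discontinuous functions, *J. Optim. Theory Appl.* **72** (1992), 577–582.
6. R. Engelking, *Dimension Theory*, North-Holland, Amsterdam, 1978.
7. J. Girolo, The Schauder fixed-point theorem for connectivity maps, *Colloq. Math.* **44** (1981), 59–64.
8. O. H. Hamilton, Fixed points for certain noncontinuous transformations, *Proc. Amer. Math. Soc.* **8** (1957), 750–756.
9. W. He and N. C. Yannelis, Equilibria with discontinuous preferences: New fixed point theorems, *J. Math. Anal. Appl.* **450** (2017), 1421–1433.
10. C. Ionescu Tulcea, On the approximation of upper semi-continuous correspondences and the equilibriums of generalized games, *J. Math. Anal. Appl.* **136** (1988), 267–289.
11. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
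12. H. Kneser, Sur un théorème fondamental de la théorie des jeux, *C. R. Acad. Sci. Paris* **234** (1952), 2418–2420.
13. K. Kuratowski, *Topology*, Vol. II, Academic Press, New York, 1968.
14. M. L. Lunsford, Generalized variational and quasi-variational inequalities with discontinuous operators, *J. Math. Anal. Appl.* **214** (1997), 245–263.
15. J. Nash, Generalized Brouwer theorem, *Bull. Amer. Math. Soc.* **62** (1956), 76.
16. W. Shafer and H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, *J. Math. Econom.* **2** (1975), 345–348.
17. M.-H. Shih and K.-K. Tan, Generalized quasi-variational inequalities in locally convex topological vector spaces, *J. Math. Anal. Appl.* **108** (1985), 333–343.
18. J. Stallings, Fixed point theorems for connectivity maps, *Fund. Math.* **47** (1959), 249–263.
19. V. V. Uspenskij, A selection theorem for $C$-spaces, *Topology Appl.* **85** (1998), 351–374.
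20. G. T. Whyburn, Cohesive spaces and fixed points, in *General Topology and Its Relations to Modern Analysis and Algebra* (Kanpur, 1968), Academia, Prague, 1971, 311–317.
21. W. H. Young, A theorem in the theory of functions of a real variable, *Rend. Circ. Mat. Palermo* **24** (1907), 187–192.
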